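# Sharp Information-Theoretic Confidence Bounds for Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $L$ episodes of length $\tau$ in an MDP with $S$ states and $A$ actions, and let $\mathcal I_L$ be the information that the agent gains about the MDP. For independent Dirichlet priors, Lu and Van Roy bounded the Bayesian regret of Thompson sampling by $\tilde O(\tau^{3/2}\sqrt{L\mathcal I_L})+O(SA\tau^2)$. We prove the bound $C\tau\sqrt{L\mathcal I_L\log(2SA)}$, with no additive term. The same bound holds with $\log^2(2SA)$ for every log-concave prior, however strongly it correlates rewards and transitions. Both coefficients are optimal up to universal constants over the classes of priors considered. The results follow from a confidence bound that holds for all policies at once and does not depend on the length of an episode. The same confidence bound sharpens the guarantee for factored MDPs. For $d$-dimensional linear mixture MDPs with log-concave priors, it reduces the dependence of regret on $d$ from linear to square root, up to logarithmic factors that include $\log(SA)$.

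## 1 Introduction

An agent in an unknown environment must give up some reward in order to learn. An information-theoretic analysis asks for the exchange rate: how much regret can the agent incur for a given amount of information? An answer of the form
$$\mathbb E[\mathrm{Regret}(L,\pi)]\le\Gamma\sqrt{L\,\mathcal I_L}$$
separates this rate, $\Gamma$, from the amount $\mathcal I_L$ that is learned. It is most useful when $\Gamma$ is nearly independent of the size of the environment, since prior knowledge then translates directly into lower regret.

In this paper we determine the order of the best $\Gamma$ for two classes of priors and show that Thompson sampling [2] attains it. Suppose that returns lie in $[0,B]$ and that the environment consists of $N$ unknown distributions. The rate is $B\sqrt{\log N}$ for independent Dirichlet priors and $B\log N$ for log-concave priors. The number of steps in an episode plays no role.

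The closest work is that of Lu and Van Roy [1], who introduced information-theoretic confidence bounds for MDPs, building on [3, 4, 5]. For tabular MDPs with independent Dirichlet priors, their proof gives
$$\mathbb E[\mathrm{Regret}(L,\pi)]\le 4(\tau+1)\sqrt{6\tau L\,\mathcal I_L\log(8SA\tau L)}+SA\tau^2+\tau .$$
We use their passage from confidence bounds to regret, but construct the confidence bounds differently. They add up Bellman errors, which they control with a concentration lemma from [6]. We compare the laws of whole trajectories. This removes a factor $\sqrt\tau$, the logarithms of $\tau$ and $L$, and the additive terms. It also allows correlated priors. Later information-ratio bounds for tabular MDPs [7, 8] cover other priors, but their ratios grow polynomially with $SA$.

A second line of work concerns the worst prior. Goo and Hong [9] prove that Thompson sampling has regret $\tilde O(\sqrt{SA\tau^3L}+S^2A\tau^2)$ under any prior on time-inhomogeneous tabular MDPs. For the priors we treat, our bound is smaller whenever $\mathcal I_L\ll SA\tau$, while theirs is smaller for diffuse priors and large $L$. For time-inhomogeneous linear mixture MDPs they obtain the rate $\tilde O(d\sqrt{\tau^3L})$, improving on [10]. For log-concave priors we obtain $\tilde O(\sqrt{d\tau^3L\log(SA)})$.

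Several of our tools are known. Estimates of the distance between two processes through their one-step Hellinger distances are classical [13, Chapter V]. Hellinger distances have been used for horizon-free and variance-dependent guarantees in [15, 16]. The new step is Lemma 2. It shows that a second-moment condition on each unknown distribution turns one-step confidence sets into a bound for every policy, in terms of the information gained by that policy.

## 2 Problem formulation

Let $\mathcal X$ be a finite set of *rows* and $\mathcal Y$ a finite set of outcomes. An environment $M=(p_x)_{x\in\mathcal X}$ assigns a distribution on $\mathcal Y$ to each row. It is drawn from a known prior. A row is *known* if $p_x$ is almost surely constant, and $N\ge1$ denotes the number of other rows.

An episode consists of $T$ draws. A policy $\mu$ selects the row $x_t$ as a function of $y_1,\dots,y_{t-1}$, and then $y_t\sim p_{x_t}$ is observed. The trajectory $Y=(y_1,\dots,y_T)$ has law
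$$P^M_\mu(y_1,\dots,y_T)=\prod_{t=1}^Tp_{x_t}(y_t).$$
The agent chooses from a given set $\Pi$ of policies and earns a return $r(\mu,Y)\in[0,B]$, where $r$ is a known function. In an MDP, the rows are the reward and transition distributions, and $\Pi$ encodes which rows can be used in which state. Section 5 gives the details.

Let $V^M_\mu$ be the expected return under $P^M_\mu$. Let $\mu^*=\mu^*(M)$ maximize it over $\Pi$, with a fixed rule for ties. An algorithm $\pi$ chooses the policy $\mu_\ell$, possibly at random, from the history $\mathcal H_\ell=(\mu_1,Y_1,\dots,\mu_{\ell-1},Y_{\ell-1})$. Its Bayesian regret and its information gain are
$$\mathbb E[\mathrm{Regret}(L,\pi)]=\sum_{\ell=1}^L\mathbb E[\Delta_\ell],\qquad \mathcal I_L=I(M;\mathcal H_{L+1}),$$
where $\Delta_\ell=V^M_{\mu^*}-V^M_{\mu_\ell}$. We work under either of two assumptions.

**Assumption 1 (Dirichlet prior).** The unknown rows are independent. Each has a Dirichlet distribution on a subset of $\mathcal Y$, with parameters satisfying $\sum_y\alpha_x(y)-\max_y\alpha_x(y)\ge1$.

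**Assumption 2 (log-concave prior).** The array $M\in\mathbb R^{\mathcal X\times\mathcal Y}$ has a log-concave density on an affine subspace of dimension $d\ge1$.

Assumption 2 includes the uniform distribution on any convex set of environments. It can therefore express shared parameters, order constraints and known supports.

Both assumptions pass to the posterior. In the first case, an observation raises the sum of the parameters by one and their maximum by at most one. In the second, it multiplies the density by a nonnegative affine function.

## 3 Preliminaries

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

### 3.1 Hellinger distance

For distributions on a finite set, let $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Then $h$ is a metric, $h^2$ is convex in each argument, and $h^2(P,Q)\le\min\{2,\mathrm{KL}(P\|Q)\}$. For $f$ with values in $[0,B]$,
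$$|\mathbb E_Qf-\mathbb E_Pf|\le B\,h(P,Q),\tag{1}$$
$$|\mathbb E_Qf-\mathbb E_Pf|\le2\sqrt{\mathrm{Var}_Qf}\;h(P,Q)+B\,h^2(P,Q).\tag{2}$$
Inequality (1) holds because total variation is at most $h$. For (2), multiply the identity $Q-P=2\sqrt Q(\sqrt Q-\sqrt P)-(\sqrt Q-\sqrt P)^2$ by $f-\mathbb E_Qf$, sum, and apply Cauchy–Schwarz.

We need a chain rule for $h^2$ in both directions.

**Lemma 1.** *For any two environments $M,\tilde M$ and any policy $\mu$, let*
$$g=\mathbb E_{Y\sim P^M_\mu}\min\Big\{1,\sum_{t=1}^Th^2(\tilde p_{x_t},p_{x_t})\Big\}.$$
*Then $g/6\le h^2(P^{\tilde M}_\mu,P^M_\mu)\le34g$.*

This is a discrete form of the estimates in [13]. The upper bound without truncation is given in [14, Lemma D.2]. A short proof appears in the appendix, along with the proofs of all later statements.

### 3.2 Posterior quantities

A subscript $\ell$ on $\mathbb P$ or $\mathbb E$ denotes conditioning on $\mathcal H_\ell$. For a fixed policy $\mu$, define
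$$\overline V_\ell(\mu)=\mathbb E_\ell V^M_\mu,\qquad I_\ell(\mu)=\mathbb E_\ell\,\mathrm{KL}\big(P^M_\mu\,\|\,\mathbb E_\ell P^M_\mu\big).$$
Thus $I_\ell(\mu)$ is the posterior mutual information between $M$ and one trajectory of $\mu$. When the argument is a random policy, it is substituted after these expectations are taken. Since $\mu_\ell$ is independent of $M$ given $\mathcal H_\ell$, the chain rule for mutual information gives
$$\sum_{\ell=1}^L\mathbb E\,I_\ell(\mu_\ell)=\mathcal I_L.\tag{3}$$

### 3.3 Algorithms

Thompson sampling draws $\hat M_\ell$ from the posterior and plays $\mu_\ell=\mu^*(\hat M_\ell)$. The upper confidence bound (UCB) algorithm with parameter $\Gamma$ plays a maximizer of
$$U_\ell(\mu)=\overline V_\ell(\mu)+\Gamma\sqrt{I_\ell(\mu)}.$$
This is the general index of [1], with policies as actions. We do not address the cost of computing either algorithm.

## 4 Confidence bounds for all policies

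We want to bound $|V^M_\mu-\overline V_\ell(\mu)|$ by a multiple of $\sqrt{I_\ell(\mu)}$ for every $\mu$. A union bound over policies is too expensive, because a tabular MDP has $A^{S\tau}$ of them. We instead measure how atypical an environment is row by row. Let
$$\bar p_{\ell,x}=\mathbb E_\ell\,p_x,\qquad v_{\ell,x}=\mathbb E_\ell\,h^2(p_x,\bar p_{\ell,x}),$$
and for any environment $\tilde M$, let
$$Z_\ell(\tilde M)=\inf\big\{z\ge1:\ h^2(\tilde p_x,\bar p_{\ell,x})\le z\,v_{\ell,x}\ \text{ for all }x\big\}.$$
The next lemma shows that this one number controls all policies. It makes no assumption about dependence between rows.

**Lemma 2.** *Suppose that for some $\lambda\ge1$, the posterior satisfies $\|h^2(p_x,\bar p_{\ell,x})\|_2\le\lambda v_{\ell,x}$ for all $x$. Then for every fixed $\tilde M$ with $Z_\ell(\tilde M)<\infty$ and every policy $\mu$,*
$$\mathbb E_\ell\,h^2(P^{\tilde M}_\mu,P^M_\mu)\le C\lambda^2Z_\ell(\tilde M)\,I_\ell(\mu).$$

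The proof applies Lemma 1 once in each direction. The truncation in that lemma matters. An agent that uses a row many times in one episode learns less from the later draws, so the sum of the one-step uncertainties can far exceed $I_\ell(\mu)$. The expected truncated sum cannot. For this reason we need no initial phase in which each row is sampled about $\tau$ times.

It remains to bound $Z_\ell(M)$. Define $\kappa$ and $\kappa_L$ as follows.

| Prior | $\kappa$ | $\kappa_L$ |
|---|---|---|
| Assumption 1 | $\log(eN)$ | $\log(eNL)$ |
| Assumption 2 | $\min\{\log^2(eN),\ \log(eN)\log(ed),\ d\}$ | $\min\{\log^2(eNL),\ \kappa\log^2(eL)\}$ |

**Lemma 3.** *Under Assumption 1 or 2, every posterior satisfies the hypothesis of Lemma 2 with a universal $\lambda$. Moreover,*
$$\mathbb E_\ell Z_\ell(M)\le C\kappa\qquad\text{and}\qquad\mathbb P_\ell\big(Z_\ell(M)>C\kappa_L\big)\le1/L.$$

Together with (1), the two lemmas give the confidence bound.

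**Proposition 4.** *Under Assumption 1 or 2, almost surely,*
$$\big|V^M_\mu-\overline V_\ell(\mu)\big|\le CB\sqrt{Z_\ell(M)\,I_\ell(\mu)}\qquad\text{for all policies }\mu.$$

Our main result follows by probability matching for Thompson sampling and by optimism for UCB.

**Proposition 5 (main result).** *Under Assumption 1 or 2, Thompson sampling satisfies $\mathbb E_\ell[\Delta_\ell]\le CB\sqrt{\kappa\,\mathbb E_\ell I_\ell(\mu_\ell)}$ in every episode. For every $L\ge1$,*
$$\mathbb E[\mathrm{Regret}(L,\pi)]\le CB\sqrt{\kappa L\,\mathcal I_L}.$$
*For a suitable universal $C_0$, UCB with $\Gamma=C_0B\sqrt{\kappa_L}$ has Bayesian regret at most $\Gamma\sqrt{L\,\mathcal I_L}+B$.*

Using (2) in place of (1), we can replace the range of the return by a standard deviation in the leading term. Let $\sigma^2(M)$ be the variance of the return under $P^M_{\mu^*}$, and let $\sigma_*^2=\mathbb E\,\sigma^2(M)$.

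**Proposition 6.** *Under Assumption 1 or 2, Thompson sampling satisfies*
$$\mathbb E[\mathrm{Regret}(L,\pi)]\le C\sigma_*\sqrt{\kappa_LL\,\mathcal I_L}+CB\kappa_L\mathcal I_L+B.$$

Some restriction on the prior is necessary. Take $T=B=1$, and let one uniformly chosen row always pay $1$ while the others pay $0$. Then $\mathcal I_L\le\log N$. In $L=\lfloor N/2\rfloor$ episodes, any algorithm misses the good row with probability at least $1/2$, so its regret is at least $L/2$. For this prior, $\kappa$ would have to be at least $cN/\log N$.

## 5 Examples

We now apply Proposition 5 to three classes of MDPs. We state the bounds for Thompson sampling. Those for UCB follow on replacing $\kappa$ by $\kappa_L$ and adding $B$.

### 5.1 Tabular MDPs

Consider an MDP with $S$ states, $A$ actions, horizon $\tau$, Bernoulli rewards and a known initial distribution. There is one known row for the initial state. Each state-action pair has a reward row and a transition row. An episode reveals the initial state, $\tau$ rewards and $\tau-1$ transitions. Hence $T=2\tau$, $N\le2SA$ and $B=\tau$.

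The priors in [1] have Beta parameters at least $1$ and Dirichlet parameters at least $2/S$. They satisfy Assumption 1, since $2(S-1)/S\ge1$ for $S\ge2$ and the transitions are known for $S=1$.

**Proposition 7.** *In a tabular MDP, Thompson sampling satisfies*
$$\mathbb E[\mathrm{Regret}(L,\pi)]\le\begin{cases}C\tau\sqrt{\log(2SA)}\,\sqrt{L\,\mathcal I_L}&\text{under Assumption 1},\\[2pt] C\tau\log(2SA)\,\sqrt{L\,\mathcal I_L}&\text{under Assumption 2}.\end{cases}$$

If the total reward of an episode is always at most $B$, the factor $\tau$ becomes $B$. For time-inhomogeneous MDPs, $SA$ becomes $SA\tau$ inside the logarithm.

The next result shows that no algorithm has a better coefficient.

**Proposition 8.** *There is a universal integer $b_0$ with the following property. Let $b\ge b_0$, $j,k\ge1$ and $\tau\ge2$ be integers, let $A=b^j$, and let $L\ge k\log A$. There are two priors on MDPs with $k+2$ states, $A$ actions and $N=kA$ unknown rows, under each of which every algorithm has*
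$$\mathbb E[\mathrm{Regret}(L,\pi)]\ge c\,\tau\sqrt{kL\log A}.$$

*(a) The first prior satisfies Assumption 1, and every algorithm has $\mathcal I_L\le k$.*

*(b) The second satisfies Assumption 2 with $d\le kjb$, and every algorithm has $\mathcal I_L\le9k/\log b$.*

Consequently, every algorithm has regret at least $c\tau\sqrt{\kappa L\mathcal I_L}$ in each of the following cases, which cover all the expressions for $\kappa$:

- case (a) with $k\le A$, where $\kappa\asymp\log N\asymp\log(SA)$;
- case (b) with $j=1$ and $k\le b$, where $\kappa\asymp\log^2N\asymp\log^2(SA)$;
- case (b) with $j,k\le b$, where $\kappa\asymp\log N\log d$;
- case (b) with $k=1$ and $b=b_0$, where $\kappa\asymp d$.

The lower bound grows as $\sqrt L$. An additive term that depends only on $S$, $A$ and $\tau$ would therefore not allow a smaller coefficient.

### 5.2 Factored MDPs

In a factored MDP, the reward is a sum of $m$ separately observed Bernoulli factors. The next state has $n$ conditionally independent components, each taking at most $K$ values. Each factor depends on a known subset of the state-action variables, called its scope.

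We use one row for each factor and each value of its scope. Let $D$ be the number of these rows. Then $N\le D$ and $B=m\tau$, and the priors of [1] again satisfy Assumption 1.

**Proposition 9.** *In a factored MDP, Thompson sampling satisfies*
$$\mathbb E[\mathrm{Regret}(L,\pi)]\le Cm\tau\sqrt{L\,\mathcal I_L\log(2D)}$$
*under Assumption 1. Under Assumption 2, the same holds with $\log^2(2D)$ in place of $\log(2D)$.*

The corresponding bound in [1] is $\tilde O(m\tau\sqrt{(m+n)K\tau L\,\mathcal I_L})$, with an additive term of order $m\tau^2D$. Proposition 9 removes the factor $\sqrt{(m+n)K\tau}$ and the additive term.

### 5.3 Linear mixture MDPs

Suppose that the transition probabilities and mean rewards of a tabular MDP are known affine functions of $\theta\in\mathbb R^d$. If $\theta$ is log-concave, so is its affine image $M$, and Assumption 2 holds with dimension at most $d$. The information gain can be bounded without any condition on the norms of the features.

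**Lemma 10.** *Under Assumption 2, every algorithm has $\mathcal I_L\le d\log(1+TL/d)+d$.*

**Proposition 11.** *In a linear mixture MDP with a log-concave prior and returns in $[0,B]$, Thompson sampling satisfies*
$$\mathbb E[\mathrm{Regret}(L,\pi)]\le CB\sqrt{dL\,\log(e+\tau L/d)\,\min\{d,\ \log(2SA)\log(ed)\}}.$$

For $B=1$, the optimistic algorithm of [12] has the frequentist guarantee $\tilde O(d\sqrt L+d^2)$. Up to logarithms, our Bayesian bound is never larger, and it is smaller by a factor $\sqrt{d/\log(SA)}$ when $\log(SA)\ll d$.

With a separate parameter for each stage, the dimension is $d\tau$. Taking $B=\tau$ gives $\tilde O(\sqrt{d\tau^3L\log(SA)})$, compared with $\tilde O(d\sqrt{\tau^3L})$ in [9]. This is consistent with the lower bound of [11], which uses $2^{d-1}$ actions. Proposition 8(b) with $j=1$ and $b=b_0$ shows that the factor $B\sqrt{dL}$ in Proposition 11 is necessary.

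## 6 Conclusion

For Dirichlet and log-concave priors, the rate at which Thompson sampling exchanges regret for information depends only on the range of the return and the logarithm of the number of unknown distributions. No algorithm has a better rate over these classes, up to a constant.

Our results do not improve worst-case tabular regret, since $\mathcal I_L$ can be of order $S^2A$ for a diffuse prior. It would be useful to know whether $\mathcal I_L$ can be replaced by information about a coarser target while the coefficient stays logarithmic. We also leave open whether the dependence on $\log L$ is needed for UCB.

## References

[1] X. Lu and B. Van Roy. Information-theoretic confidence bounds for reinforcement learning. NeurIPS, 2019. arXiv:1911.09724.

[2] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

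[3] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 2012.

[4] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

[5] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[6] I. Osband and B. Van Roy. Why is posterior sampling better than optimism for reinforcement learning? ICML, 2017.

[7] B. Hao and T. Lattimore. Regret bounds for information-directed reinforcement learning. NeurIPS, 2022.

[8] A. Moradipari, M. Pedramfar, M. Shokrian Zini and V. Aggarwal. Improved Bayesian regret bounds for Thompson sampling in reinforcement learning. NeurIPS, 2023.

[9] T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

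[10] Y. Li and Z.-Q. Luo. Prior-dependent analysis of posterior sampling reinforcement learning with function approximation. AISTATS, 2024.

[11] D. Zhou, Q. Gu and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

[12] D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS, 2022.

[13] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

[14] D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122, 2024.

[15] D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

[16] Z. Wang, D. Zhou, J. C. S. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. ICLR, 2025.

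[17] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.

[18] R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014. arXiv:1306.3696.

[19] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.

[20] P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

[21] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.

## A Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

Work under $P^M_\mu$, with the filtration $(\mathcal F_t)$ generated by the outcomes. Put
$$e_t=h^2(\tilde p_{x_t},p_{x_t}),\qquad E_t=\sum_{u\le t}e_u,\qquad X_t=\prod_{u\le t}\sqrt{\frac{\tilde p_{x_u}(y_u)}{p_{x_u}(y_u)}},$$
with $E_0=0$ and $X_0=1$. The variable $e_t\in[0,2]$ is $\mathcal F_{t-1}$-measurable, and
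$$\mathbb E[X_t\mid\mathcal F_{t-1}]=X_{t-1}(1-e_t/2),\qquad\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le X_{t-1}^2.$$
Hence for any stopping time $\rho\le T$,
$$\mathbb E(1-X_\rho)^2\le2(1-\mathbb EX_\rho)=\mathbb E\sum_{t\le\rho}X_{t-1}e_t.\tag{4}$$
Write $H^2=h^2(P^{\tilde M}_\mu,P^M_\mu)$. Then $H^2=2(1-\mathbb EX_T)=\mathbb E\sum_{t\le T}X_{t-1}e_t$.

*Lower bound.* Let $\rho$ be the first time that $X_t<1/2$, or $T$ if there is none. By (4) and Markov's inequality, $\mathbb P(\min_tX_t<1/2)\le4H^2$. Outside this event, $E_T\le2\sum_tX_{t-1}e_t$. Therefore $g\le4H^2+2H^2=6H^2$.

*Upper bound.* Let $\rho$ be the first time that $X_t>2$ or $E_t\ge1$, or $T$ if there is none. Then $X_{t-1}\le2$ for $t\le\rho$, and $E_\rho\le3\min\{1,E_T\}$. The right side of (4) is thus at most $6g$.

If $X_\rho>2$, then $X_\rho\le2(1-X_\rho)^2$. If $X_\rho\le2$ and $\rho<T$, then $E_T\ge1$. It follows that
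$$\mathbb E[X_\rho\mathbf 1_{\rho<T}]\le2\,\mathbb E(1-X_\rho)^2+2\,\mathbb P(E_T\ge1)\le14g.$$
Finally, $H^2=2(1-\mathbb EX_\rho)+2\,\mathbb E(X_\rho-X_T)\le6g+28g=34g$. ∎

### A.2 Proof of Lemma 2

Condition on $\mathcal H_\ell$ and drop the subscript $\ell$. Let $Y\sim P^M_\mu$ given $M$. Let $M'=(p'_x)$ be a posterior sample independent of $(M,Y)$, and write $\mathbb E'$ for expectation over $M'$ alone. Define
$$w_x=\mathbb E'h^2(p'_x,p_x),\qquad W=\sum_{t=1}^Tw_{x_t},\qquad G=\mathbb E\min\{1,W\}.$$
Here $w_x$ is a function of $M$, and $W$ is a function of $(M,Y)$.

*Step 1: one row.* Convexity gives $h^2(\bar p_x,p_x)\le w_x$. The triangle inequality then gives
$$v_x=\mathbb E'h^2(p'_x,\bar p_x)\le2w_x+2h^2(p_x,\bar p_x)\le4w_x.$$
It also gives $h^2(q,p_x)\le2h^2(q,\bar p_x)+2w_x$ for any distribution $q$. Taking $q=\tilde p_x$ and $q=p'_x$ in turn, we obtain
$$h^2(\tilde p_x,p_x)\le10\,Z(\tilde M)\,w_x,\qquad\big(\mathbb E'h^4(p'_x,p_x)\big)^{1/2}\le10\lambda\,w_x.\tag{5}$$

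*Step 2: the distance is bounded by $G$.* For $z\ge1$ we have $\min\{1,zW\}\le z\min\{1,W\}$. The upper bound of Lemma 1 and the first inequality in (5) therefore give
$$\mathbb E\,h^2(P^{\tilde M}_\mu,P^M_\mu)\le340\,Z(\tilde M)\,G.\tag{6}$$

*Step 3: $G$ is bounded by the information gain.* Fix $(M,Y)$, which fixes the rows $x_1,\dots,x_T$. Let $J=\sum_th^2(p'_{x_t},p_{x_t})$. Then $\mathbb E'J=W$. By (5) and Minkowski's inequality, $\mathbb E'J^2\le100\lambda^2W^2$. This holds even when rows are repeated or dependent.

If $W>0$, Cauchy–Schwarz gives
$$\mathbb E'\min\{1,J\}\ge\mathbb E'\frac J{1+J}\ge\frac{(\mathbb E'J)^2}{\mathbb E'[J(1+J)]}\ge\frac W{1+100\lambda^2W}\ge\frac{\min\{1,W\}}{101\lambda^2}.$$
The resulting inequality is trivial if $W=0$. Averaging over $(M,Y)$ and using the lower bound of Lemma 1, we get
$$G\le606\lambda^2\,\mathbb E\,h^2(P^{M'}_\mu,P^M_\mu).$$
Let $\bar P=\mathbb EP^M_\mu$. By the triangle inequality,
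$$\mathbb E\,h^2(P^{M'}_\mu,P^M_\mu)\le4\,\mathbb E\,h^2(P^M_\mu,\bar P)\le4\,\mathbb E\,\mathrm{KL}(P^M_\mu\|\bar P)=4I(\mu).$$
Thus $G\le C\lambda^2I(\mu)$, and (6) completes the proof. ∎

### A.3 Proof of Lemma 3

Both cases use the same lower bound on a Hellinger term.

**Lemma 12.** *Let $U\ge0$ have mean $\bar u>0$ and variance $s^2$, and suppose that $\mathbb E(U-\bar u)^4\le\gamma s^4$. Then $\mathbb E(\sqrt U-\sqrt{\bar u})^2\ge s^2/(4\gamma\bar u)$.*

*Proof.* We may assume $s>0$. Hölder's inequality gives $s^6\le(\mathbb E|U-\bar u|)^2\,\mathbb E(U-\bar u)^4$. Hence, by Cauchy–Schwarz,
$$\frac{s^2}\gamma\le(\mathbb E|U-\bar u|)^2\le\mathbb E(\sqrt U-\sqrt{\bar u})^2\;\mathbb E(\sqrt U+\sqrt{\bar u})^2\le4\bar u\,\mathbb E(\sqrt U-\sqrt{\bar u})^2.\qquad∎$$

Both assumptions pass to the posterior, so we again drop the subscript $\ell$. Rows with $v_x=0$ are almost surely constant and can be ignored. At most $N$ rows remain. We will show that
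$$\|h^2(p_x,\bar p_x)\|_q\le Cq^\nu v_x\qquad\text{for all }q\ge1,\tag{7}$$
with $\nu=1$ under Assumption 1 and $\nu=2$ under Assumption 2.

The case $q=2$ of (7) is the hypothesis of Lemma 2. Bounding a maximum by a sum, (7) also gives $\|Z(M)\|_q\le1+CN^{1/q}q^\nu$. The choice $q=\log(eN)$ yields $\mathbb EZ(M)\le C\log^\nu(eN)$. The choice $q=\log(eNL)$, together with Markov's inequality in the form
$$\mathbb P\big(Z(M)>e\|Z(M)\|_q\big)\le e^{-q},\tag{8}$$
yields $\mathbb P(Z(M)>C\log^\nu(eNL))\le1/L$. It therefore suffices to prove (7) and the bounds that involve $d$.

**Dirichlet priors.** Fix a row $p\sim\mathrm{Dirichlet}(\alpha)$. Put $\bar\alpha=\sum_y\alpha_y\ge1$ and $k=\sum_y\min\{1,\alpha_y\}$. Let $y^*$ index a largest parameter. Assumption 1 implies $\sum_{y\ne y^*}\min\{1,\alpha_y\}\ge1$. Hence this sum is at least $k/2$, and $k\ge1$.

We first bound $v$ from below. For $y\ne y^*$, the entry $p(y)$ is $\mathrm{Beta}(a,b)$ with $a=\alpha_y\le b=\bar\alpha-a$. The ratio of its variance to its mean is $b/(\bar\alpha(\bar\alpha+1))\ge1/(4\bar\alpha)$. Its kurtosis is
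$$3+6\,\frac{(a-b)^2(a+b+1)-ab(a+b+2)}{ab(a+b+2)(a+b+3)}\le3+\frac6a\le\frac9{\min\{1,a\}}.$$
Applying Lemma 12 and summing over $y\ne y^*$, we find
$$v\ge\frac k{288\,\bar\alpha}.\tag{9}$$

For the upper bound, write $p(y)=g_y/\sum_{y'}g_{y'}$ with independent $g_y\sim\mathrm{Gamma}(\alpha_y,1)$. Let $R_y=(\sqrt{g_y}-\sqrt{\alpha_y})^2$ and $R=\sum_yR_y$. Nonzero Euclidean vectors satisfy $\big|u/|u|-w/|w|\big|\le2|u-w|/|w|$. With $u=(\sqrt{g_y})_y$ and $w=(\sqrt{\alpha_y})_y$, this gives $h^2(p,\bar p)\le4R/\bar\alpha$.

The Chernoff exponent for either tail of $g_y$ at a level $z>0$ is
$$z-\alpha_y-\alpha_y\log(z/\alpha_y)\ge(\sqrt z-\sqrt{\alpha_y})^2,$$
where we used $\log t\le2(\sqrt t-1)$. Thus $\mathbb P(R_y>t)\le2e^{-t}$, and $\mathbb Ee^{R_y/2}\le3$. Also $R_y\le g_y+\alpha_y$, so $\mathbb Ee^{R_y/2}\le(2\sqrt e)^{\alpha_y}$. Together these give $\mathbb Ee^{R_y/2}\le4^{\min\{1,\alpha_y\}}$.

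By independence, $\mathbb Ee^{R/2}\le4^k$, and so $\mathbb P(R>3k+t)\le e^{-t/2}$. It follows that $\|R\|_q\le3k+2q\le5kq$. Hence $\|h^2(p,\bar p)\|_q\le20kq/\bar\alpha$, which together with (9) proves (7) with $\nu=1$.

**Log-concave priors.** We use two known facts. Let $\xi\in\mathbb R^d$ be log-concave with mean zero and identity covariance, let $\zeta$ be standard Gaussian in $\mathbb R^d$, and let $F$ be a seminorm.

- Borell's lemma [17] gives $\|F(\xi)\|_q\le Cq\,\mathbb EF(\xi)$ for all $q\ge1$.
- For $d\ge2$, Eldan and Lehec [18, Theorem 1] prove $\mathbb EF(\xi)\le Ct_d\sqrt{\log d}\;\mathbb EF(\zeta)$. Here $t_d^2$ is the supremum of $\sum_{i,j}(\mathbb E[\xi_i\xi_j\langle\xi,u\rangle])^2$ over all such $\xi$ and all unit vectors $u$. Letwin [19] proves $t_d^2\le8$; see also [20, Theorem 1.2] for the combined statement. The result is stated for norms, and it extends to seminorms by adding $\epsilon|\cdot|$ and letting $\epsilon\to0$.

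The second fact is needed only for the term $\log(eN)\log(ed)$ in $\kappa$.

By Assumption 2, we can write $p_x(y)=\bar p_x(y)+\langle a_{x,y},\xi\rangle$ for such a vector $\xi$. Entries with $\bar p_x(y)=0$ vanish almost surely, and we omit them. Then
$$h^2(p_x,\bar p_x)\le\chi_x(\xi):=\sum_y\frac{\langle a_{x,y},\xi\rangle^2}{\bar p_x(y)}.$$
By Borell's lemma, each entry satisfies the hypothesis of Lemma 12 with a universal $\gamma$. Summing over $y$ gives $v_x\ge c\,\mathbb E\chi_x(\xi)$.

Define the seminorm $F_x$ by $F_x(u)^2=\chi_x(u)/\mathbb E\chi_x(\xi)$. Then $F_x(u)^2=u^\top\Lambda_xu$ for a positive semidefinite matrix $\Lambda_x$ of trace one, and
$$h^2(p_x,\bar p_x)\le Cv_xF_x(\xi)^2.$$
Since $\mathbb EF_x(\xi)\le1$, Borell's lemma gives (7) with $\nu=2$.

For the bounds that involve $d$, let $F=\max_xF_x$, so that $Z(M)\le1+CF(\xi)^2$. Since $\Lambda_x$ is bounded by the identity matrix, $\mathbb EF(\xi)^2\le\mathbb E|\xi|^2=d$.

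Next, $F_x(\zeta)^2$ is a convex combination of squared standard normal variables. Jensen's inequality gives $\mathbb Ee^{F_x(\zeta)^2/4}\le\sqrt2$, and hence $\mathbb EF(\zeta)^2\le4\log(\sqrt2N)$. For $d\ge2$, the two facts above now give
$$\mathbb EF(\xi)^2\le C(\mathbb EF(\xi))^2\le C\log(ed)\log(eN).$$
For $d=1$ this already follows from $\mathbb EF(\xi)^2\le d$. Finally, the argument that follows (7), applied to the variables $F_x(\xi)^2$, gives $\mathbb EF(\xi)^2\le C\log^2(eN)$.

Thus $\mathbb EF(\xi)^2\le C\kappa$. Another application of Borell's lemma gives $\|Z(M)\|_q\le Cq^2\kappa$. Taking $q=1$ bounds the mean. Taking $q=\log(eL)$ in (8) gives the remaining tail bound. ∎

### A.4 Proof of Proposition 4

Fix $\tilde M$ with $Z_\ell(\tilde M)<\infty$. By (1), Jensen's inequality, and Lemmas 2 and 3, every policy $\mu$ satisfies
$$|V^{\tilde M}_\mu-\overline V_\ell(\mu)|\le B\,\mathbb E_\ell\,h(P^{\tilde M}_\mu,P^M_\mu)\le CB\sqrt{Z_\ell(\tilde M)I_\ell(\mu)}.$$
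Given $\mathcal H_\ell$, the two outer expressions are deterministic functions of $(\tilde M,\mu)$. Since $Z_\ell(M)$ is almost surely finite, we may evaluate them at the realized environment. ∎

### A.5 Proof of Proposition 5

For any algorithm, conditional independence of $\mu_\ell$ and $M$ gives $\mathbb E_\ell V^M_{\mu_\ell}=\mathbb E_\ell\overline V_\ell(\mu_\ell)$.

Under Thompson sampling, $\mu_\ell$ and $\mu^*$ have the same conditional law. Proposition 4, Cauchy–Schwarz and Lemma 3 give
$$\begin{aligned}\mathbb E_\ell[\Delta_\ell]&=\mathbb E_\ell\big[V^M_{\mu^*}-\overline V_\ell(\mu^*)\big]\\&\le CB\,\mathbb E_\ell\sqrt{Z_\ell(M)I_\ell(\mu^*)}\\&\le CB\sqrt{\mathbb E_\ell Z_\ell(M)\;\mathbb E_\ell I_\ell(\mu^*)}\\&\le CB\sqrt{\kappa\,\mathbb E_\ell I_\ell(\mu_\ell)}.\end{aligned}$$
By Cauchy–Schwarz and (3), $\sum_\ell\mathbb E\sqrt{\mathbb E_\ell I_\ell(\mu_\ell)}\le\sqrt{L\mathcal I_L}$. This proves the cumulative bound.

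For UCB with $C_0$ large enough, Proposition 4 and Lemma 3 show that $V^M_{\mu^*}\le U_\ell(\mu^*)\le U_\ell(\mu_\ell)$ with conditional probability at least $1-1/L$. In all cases $V^M_{\mu^*}\le U_\ell(\mu_\ell)+B$. Therefore
$$\mathbb E_\ell[\Delta_\ell]\le U_\ell(\mu_\ell)-\overline V_\ell(\mu_\ell)+B/L=\Gamma\sqrt{I_\ell(\mu_\ell)}+B/L.$$
Summing as before completes the proof. ∎

### A.6 Proof of Proposition 6

Fix $\tilde M$, and let $\mu=\mu^*(\tilde M)$. Apply (2) with $Q=P^{\tilde M}_\mu$ and $P=P^M_\mu$, average over the posterior of $M$, and use Lemma 2. Then evaluate the result at the realized environment, as in A.4. On the event $Z_\ell(M)\le C\kappa_L$, we obtain
$$V^M_{\mu^*}-\overline V_\ell(\mu^*)\le C\sigma(M)\sqrt{\kappa_LI_\ell(\mu^*)}+CB\kappa_LI_\ell(\mu^*).$$
The complementary event contributes at most $B/L$ in expectation. Cauchy–Schwarz and probability matching give
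$$\mathbb E[\Delta_\ell]\le C\sigma_*\sqrt{\kappa_L\,\mathbb EI_\ell(\mu_\ell)}+CB\kappa_L\,\mathbb EI_\ell(\mu_\ell)+B/L.$$
Sum over $\ell$ and use (3). ∎

## B Tabular and factored MDPs

Propositions 7 and 9 are Proposition 5 with $N\le2SA$, $B=\tau$ and with $N\le D$, $B=m\tau$, respectively. It remains to prove the lower bound.

We use the states $\{1,\dots,k\}\cup\{+,-\}$. The initial state is uniform on $\{1,\dots,k\}$. From an initial state $s$, action $a$ leads to $+$ with probability $\frac12+U_{s,a}$ and to $-$ otherwise. The states $+$ and $-$ are absorbing. Each step in $+$ pays $1$, and all other steps pay $0$. Writing $\mu(s)$ for the first action of $\mu$ in state $s$, we have
$$V^M_\mu=\frac{\tau-1}k\sum_{s=1}^k\Big(\frac12+U_{s,\mu(s)}\Big).$$
The vectors $U_s=(U_{s,a})_a$ will be independent and identically distributed. Put $\beta=k/(8L)$.

**Lemma 13.** *Suppose that $\log\mathbb E\exp(U_{s,a}^2/\beta)\le\sigma^2/\beta$ for all $a$. Then every algorithm satisfies*
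$$\mathcal I_L\le8\sigma^2L,\qquad\mathbb E[\mathrm{Regret}(L,\pi)]\ge(\tau-1)L\big(\mathbb E\max_aU_{1,a}-\sqrt2\,\sigma\big).$$

*Proof.* Let $\Phi=\frac1k\sum_{\ell,s}\mathbb EU^2_{s,\mu_\ell(s)}$. The mutual information $\mathcal I_L$ is at most the expected divergence of the law of the history given $M$ from any fixed law. We compare with the law of the history when $U=0$. Since $\mathrm{KL}(\mathrm{Ber}(\frac12+u)\,\|\,\mathrm{Ber}(\frac12))\le4u^2$, the chain rule gives $\mathcal I_L\le4\Phi$.

Apply the Donsker–Varadhan inequality to the joint law of $(U_s,\mu_\ell)$ and the product of its marginals, with the function $U^2_{s,\mu_\ell(s)}/\beta$. This gives
$$\mathbb EU^2_{s,\mu_\ell(s)}\le\beta\,I(U_s;\mu_\ell)+\sigma^2.$$
The $U_s$ are independent, so $\sum_sI(U_s;\mu_\ell)\le I(M;\mu_\ell)\le\mathcal I_L$. Hence
$$\Phi\le L\sigma^2+\mathcal I_L/8\le L\sigma^2+\Phi/2.$$
Thus $\Phi\le2L\sigma^2$, which proves the first claim. The second follows because Cauchy–Schwarz gives $\frac1k\sum_{\ell,s}\mathbb EU_{s,\mu_\ell(s)}\le\sqrt{L\Phi}\le\sqrt2L\sigma$. ∎

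**Proof of Proposition 8(a).** Let the variables $\frac12+U_{s,a}$ be independent $\mathrm{Beta}(\alpha,\alpha)$, where $\alpha=1/(2\beta)=4L/k\ge4\log A$. Assumption 1 holds.

The variable $4U_{s,a}^2$ is $\mathrm{Beta}(\frac12,\alpha)$. Hence each integer moment of $4\alpha U_{s,a}^2$ is at most the corresponding moment of a $\mathrm{Gamma}(\frac12,1)$ variable, and $\mathbb E\exp(2\alpha U_{s,a}^2)\le\sqrt2$. Lemma 13 applies with $\sigma^2=\beta$ and gives $\mathcal I_L\le k$.

The density of $U_{s,a}$ is $c_\alpha(1-4u^2)^{\alpha-1}$ on $[-\frac12,\frac12]$. Its normalizing constant satisfies $c_\alpha\ge c\sqrt\alpha$, because $1-4u^2\le e^{-4u^2}$. Let $u_0=\frac18\sqrt{(\log A)/\alpha}$. On $[u_0,2u_0]$, the density is at least
$$c\sqrt\alpha\,e^{-8\alpha u^2}\ge c\sqrt{\alpha/A}.$$
So $\mathbb P(U_{s,a}\ge u_0)\ge c/\sqrt A$. For $b_0$ large, $\max_aU_{1,a}\ge u_0$ with probability at least $1/2$.

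Jensen's inequality gives $\mathbb E|U_{s,a}|\le\sigma$. Therefore, for $b_0$ large,
$$\mathbb E\max_aU_{1,a}-\sqrt2\,\sigma\ge u_0/2-(1+\sqrt2)\sigma\ge c\sqrt{\beta\log A}.$$
Lemma 13 now gives the regret bound. ∎

**Proof of Proposition 8(b).** Let $R=\log b$, and identify the actions with $\{1,\dots,b\}^j$. For $s\le k$, $i\le j$ and $u\le b$, let the variables $\xi_{s,i,u}$ be independent, with density proportional to $e^{-|z|}$ on $[-R,R]$. Define
$$\Xi_{s,a}=\sum_{i=1}^j\xi_{s,i,a_i},\qquad U_{s,a}=\eta\,\Xi_{s,a},$$
with $\eta$ chosen below.

Each $\xi$ is symmetric, and $|\xi|$ is stochastically dominated by a standard exponential variable. It follows that $\mathbb E\Xi_{s,a}^4\le36j^2$ and $\mathbb Ee^{\xi^2/(2R)}\le\mathbb Ee^{|\xi|/2}\le2$. By the standard bound for sums of independent centered sub-Gaussian variables, there is a universal $C_1\ge1$ such that
$$\mathbb E\exp\big(2\Xi_{s,a}^2/(C_1jR)\big)\le2.$$

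Set $\eta^2=\beta/(C_1jR)$. Since $jR=\log A$ and $L\ge k\log A$, we have $|U_{s,a}|\le\eta jR\le\sqrt{\beta\log A}<\frac12$. The environment is therefore well defined. It is an affine image of a log-concave vector, so Assumption 2 holds with $d\le kjb$.

By the inequality $e^z\le1+ze^z$ and Cauchy–Schwarz,
$$\mathbb E\exp(U_{s,a}^2/\beta)\le1+\frac{\|U_{s,a}^2\|_2}\beta\big(\mathbb E\exp(2U_{s,a}^2/\beta)\big)^{1/2}\le1+\frac{9j\eta^2}\beta.$$
Lemma 13 applies with $\sigma^2=9j\eta^2$ and gives $\mathcal I_L\le9k/(C_1R)\le9k/\log b$.

Finally, $\mathbb P(\xi\ge R/2)\ge\frac12(b^{-1/2}-b^{-1})$ and $\mathbb E|\xi|\le1$. For $b_0$ large, this implies $\mathbb E\max_u\xi_{s,i,u}\ge R/4-1$. The maximum over actions separates over the $j$ coordinates. Since $\sqrt2\,\sigma\le5\eta j$, for $b_0$ large we obtain
$$\mathbb E\max_aU_{1,a}-\sqrt2\,\sigma\ge\eta j(R/4-6)\ge\eta jR/8\ge c\sqrt{\beta\log A}.$$
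Lemma 13 again gives the regret bound. ∎

## C Linear mixture MDPs

**Proof of Lemma 10.** We use the volume argument for universal portfolios from [21]. Let $\Theta$ be the set of all environments in the affine subspace of Assumption 2. It is compact and convex, with positive $d$-dimensional volume.

Fix an algorithm. Let $Q_M$ be the law of $\mathcal H_{L+1}$ in environment $M$, and let $\bar Q$ be the average of these laws under the uniform distribution on $\Theta$.

Fix $M\in\Theta$ and $\epsilon\in(0,1)$. The set $(1-\epsilon)M+\epsilon\Theta$ occupies a fraction $\epsilon^d$ of $\Theta$. On this set, every entry is at least $1-\epsilon$ times the corresponding entry of $M$. The probability of a history is a product of $TL$ entries and of factors that do not depend on the environment. Hence $\bar Q\ge\epsilon^d(1-\epsilon)^{TL}Q_M$ pointwise.

With $\epsilon=d/(d+TL)$, we conclude that
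$$\mathcal I_L\le\mathbb E\,\mathrm{KL}(Q_M\|\bar Q)\le d\log\Big(1+\frac{TL}d\Big)+TL\log\Big(1+\frac d{TL}\Big)\le d\log\Big(1+\frac{TL}d\Big)+d.\qquad∎$$

**Proof of Proposition 11.** If $M$ is almost surely constant, the regret is zero. Otherwise Assumption 2 holds with dimension at most $d$. Both $\kappa$ and the bound in Lemma 10 are nondecreasing in the dimension. The result follows from Proposition 5 and Lemma 10 with $N\le2SA$ and $T=2\tau$. ∎
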